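\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\Z}{\mathcal Z}
\newcommand{\Zhat}{\widehat{\mathcal Z}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\sighat}{\widehat\sigma}
\newcommand{\gs}{\gamma_*}
\newcommand{\dd}{\,\mathrm d}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{One Newton Step: Short Proofs of the Finite-Sample Bounds for Bridge Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Micaletto (2026) proved that the overlap between posterior and proposal controls the optimal bridge sampling estimator at every sample size: its tails, its distance from normality and the accuracy of its Monte Carlo standard error (MCSE). We give simpler proofs under the same hypotheses, with better constants. The estimator is bracketed by functions of one Newton step from the truth, so its Berry--Esseen bound follows from two means and two variances, without any concentration inequality. The tail bound follows from one differentiation, which gives the best possible exponent. For Markov chain draws, the same bracket and a short induction replace spectral perturbation theory. The resulting constant is linear in the relaxation time, which answers a question raised in that paper.
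\end{abstract}

\noindent\textbf{Keywords:} Berry--Esseen bound; Bridge sampling; Markov chain Monte Carlo; Monte Carlo standard error.

\section{Introduction}\label{sec:intro}

Bridge sampling \citep{bennett,mw} estimates a normalizing constant $\Z$ from $N$ draws, some from the posterior and some from a proposal. A user needs to know how large $N$ must be before the estimate $\Zhat$ and its error bar are reliable. \citet{mic} (henceforth M26) answers this in terms of an overlap $H$ and an effective overlap $\neff\le NH$. Let $\Delta=\log(\Zhat/\Z)$, let $\sigma_N^2$ be its asymptotic variance and let $\sighat$ be the delta-method MCSE. The main result of M26 consists of three bounds for independent draws (Theorems 6, 8 and 10 there):
\[
\PP(\pm\Delta\ge t)\le e^{-NH\kappa(t)},\qquad
\sup_x|\PP(\Delta\le x\sigma_N)-\Phi(x)|\le\frac{3.1}{\sqrt{\neff}},\qquad
\Big|\log\frac{\sighat}{\sigma_N}\Big|\le10\sqrt{\frac{\log(12/\delta)}{\neff}}.
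\]
Here $\kappa(t)=(1-e^{-t})^2/\{2\cosh^2(t/2)+\frac23(1-e^{-t})\}$, and the last bound holds with probability at least $1-\delta$ if $\neff\ge64\log(12/\delta)$.

The error $\Delta$ is the root of a monotone score $W_t$. The original proof estimates the mean and the variance of $W_t$ as functions of $t$ and applies Bernstein's inequality. It then joins that tail bound to a local normal approximation at a numerically tuned cut-off.

Our starting point is that $W_t$ lies between two linear combinations of the score $U$ and the information $J$ \emph{at the truth}:
\[
U-(e^t-1)J\ \le\ W_t\ \le\ U-(1-e^{-t})J\qquad(t\in\RR).
\]
For the normal approximation it is therefore enough to study the Newton step $U/J$, that is, the sign of $U-aJ$. The mean of this sum is exactly linear in $a$, and the triangle inequality controls its standard deviation.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,label=(\roman*)]
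\item \emph{The tail bound from one derivative.} We obtain the exponent $1-(1+t)e^{-t}\ge\kappa(t)$ without estimating a mean or a variance and without Bernstein's inequality (Theorem~\ref{thm:conc}). It is optimal for every $t$ (Proposition~\ref{prop:sharp}).
\item \emph{The Berry--Esseen bound from four moments.} We obtain the constant $2.3$ (Theorem~\ref{thm:BE}). The proof does not use (i). Its only external input is the classical theorem for independent sums, which M26 also uses.
\item \emph{The MCSE without an empirical Bernstein inequality.} One Chernoff bound handles both the numerator and the denominator of $\sighat$ (Theorem~\ref{thm:mcse}).
\item \emph{Markov chain draws without perturbation theory.} The four-term Berry--Esseen bound of M26 is replaced by one term, smaller than the first of the four (Theorem~\ref{thm:mcmc}).
\end{enumerate}
Items (i)--(iii) reprove the main result and do not depend on Section~\ref{sec:mcmc} or its appendix.

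\subsection{Related work and what is new}

\paragraph{Bridge sampling and overlap.} The score and its variance at the truth are due to \citet{mw}, and the logistic interpretation to \citet{geyer}. From M26 we take the formulation, the reduction to the sign of the score, which goes back to \citet{huber}, and the use of the Lipschitz property of $x(1-x)$ to compare variances. Our MCSE proof keeps the outline of M26, but replaces its appeals to Bernstein's inequality and to \citet{maurer}. A retitled version \citep{mic2} obtains the first two bounds with the same constants and by the same route as M26. We know of no other proof.

\paragraph{Normal approximation of estimators.} Berry--Esseen bounds for likelihood estimators begin with \citet{michel}. Closest to our argument is \citet{pinelis}, who brackets the estimator between smooth functions of three sums outside an exceptional event and applies a multivariate delta-method theorem. Our bracket has no exceptional event. It is a one-dimensional form of the self-concordance inequalities of \citet{bach}, who also compares logistic regression with a Newton step. Studying a ratio through $U-aJ$ is an old device \citep{geary}.

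\paragraph{Markov chain results.} Explicit Berry--Esseen bounds are usually proved by perturbing the leading eigenvalue of the transition operator \citep{lezaud,kloeckner}. M26 follows this route, using coefficient estimates of \citet{paulin}. We use the Poisson equation \citep{gordin} and an induction. The induction is an elementary relative of the invariant complex cones that \citet{dubois}, following Rugh, applied to expanding maps. \citet{huang} bound real exponential moments of chains by a different recursion.

\paragraph{What is new.} The tools just listed are known. To our knowledge, the new elements are the optimal exponent with its derivation, the transfer argument of Lemma~\ref{lem:transfer}, and the proof and constant of Theorem~\ref{thm:mcmc}.

\section{Setting}\label{sec:setting}

\subsection{The classification representation}

Let $p=f/\Z$ and $g$ be probability densities on $\Theta$. The pooled sample $\theta_1,\dots,\theta_N$ contains $S_1$ draws from $p$, with label $L_k=0$, and $S_2$ draws from $g$, with label $L_k=1$. Put $s_i=S_i/N$ and $m=s_1p+s_2g$. On $\{m>0\}$ define
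\[
\pi_0=\frac{s_2g}{m},\qquad D_t=1-\pi_0+e^t\pi_0,\qquad \pi_t=\frac{e^t\pi_0}{D_t}.
\]
Thus $D_t$ lies between $1$ and $e^t$, and $\pi_t=s_2zg/(s_1f+s_2zg)$ at the trial value $z=e^t\Z$. The optimal bridge estimator is $\Zhat=e^\Delta\Z$, where
\[
W_t=\sum_{k=1}^N\{L_k-\pi_t(\theta_k)\},\qquad \Delta=\sup\{t:W_t>0\}\in[-\infty,\infty].
\]
The score and the information at the truth are $U=W_0$ and $J=\sum_k\pi_0(\theta_k)\{1-\pi_0(\theta_k)\}$.

\subsection{Overlap}

Define
\[
H=\EE_m[\pi_0(1-\pi_0)],\qquad \neff=NH\Big(1-\frac{H}{s_1s_2}\Big)\le NH,\qquad \sigma_N=\frac{\sqrt{\neff}}{NH}.
\]
We assume $H>0$ throughout. Bounds with a vanishing denominator are read as trivially true. Since $s_2g=\pi_0m$ and $s_1p=(1-\pi_0)m$, every bounded $\psi$ satisfies
\begin{equation}\label{eq:pool}
\sum_k\EE\,\psi(L_k,\theta_k)=N\,\EE_m\big[\pi_0\,\psi(1,\cdot)+(1-\pi_0)\,\psi(0,\cdot)\big].
\end{equation}
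For bounded $y$ write $\nu(y)^2=S_1\Var_p(y)+S_2\Var_g(y)$. For independent draws this is the variance of $\sum_ky(\theta_k)$, so $\nu$ is a seminorm.

\begin{lemma}[Four moments]\label{lem:mom}
$\EE U=0$, $\EE J=NH$, $\nu(\pi_0)^2=\neff$ and $\nu(\pi_0(1-\pi_0))^2\le\neff$.
\end{lemma}

\subsection{The delta-method MCSE}

Let $M_t$ be the sum of $\pi_t$ over the posterior draws. Let $V_t=S_1\widehat V_1(t)+S_2\widehat V_2(t)$, where $\widehat V_1(t)$ and $\widehat V_2(t)$ are the unbiased sample variances of $\pi_t$ in the two samples. The squared MCSE \citep{fs} adds the estimated relative variances of two averages: that of $\pi_\Delta$ over the posterior draws and that of $1-\pi_\Delta$ over the proposal draws. For finite $\Delta$, both corresponding sums equal $M_\Delta$, because $W_\Delta=0$. Hence $\sighat=\sqrt{V_\Delta}/M_\Delta$.

\section{Non-asymptotic theory}\label{sec:iid}

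\begin{assumption}[Independent sampling]\label{as:iid}
The $N$ draws are independent.
\end{assumption}

\subsection{An exact bracket and the tail bound}

\begin{lemma}[Reduction and bracket]\label{lem:bracket}
For any draws and any $t\in\RR$:
\begin{enumerate}[label={\rm(\alph*)}]
\item $\Delta\le t$ if and only if $W_t\le0$. If $\Delta\ge t$ then $W_t\ge0$, and the converse holds when some draw lies in $\{f>0,g>0\}$.
\item $\{U\le(1-e^{-t})J\}\subseteq\{\Delta\le t\}\subseteq\{U\le(e^t-1)J\}$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Concentration]\label{thm:conc}
Under Assumption~\ref{as:iid}, for $t>0$, both $\PP(\Delta\ge t)$ and $\PP(\Delta\le-t)$ are at most $e^{-NH\kappa_*(t)}$, where
\[
\kappa_*(t)=\int_0^tse^{-s}\dd s=1-(1+t)e^{-t}.
\]
\end{theorem}

Since $s\ge1-e^{-s}$, we have $\kappa_*(t)\ge\frac12(1-e^{-t})^2\ge\kappa(t)$, so this contains the bound of M26. Also $\kappa_*(t)\ge t^2/4$ for $t\le1/2$. For such $t$, accuracy $t$ with confidence $1-\delta$ is therefore guaranteed by $N\ge4\log(2/\delta)/(t^2H)$.

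\subsection{A Berry--Esseen bound}

The next lemma passes from the sums $U-aJ$ to the estimator. It does not require independence.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $0<\nu_0\le w$ and $C\ge0$. Suppose that for each $|a|\le\nu_0/(2w)$ there is a number $\nu_a$ with
\[
|\nu_a-\nu_0|\le w|a|\qquad\text{and}\qquad|\PP(U\le aJ)-\Phi(aNH/\nu_a)|\le C/\nu_a .
\]
Then $\sup_t|\PP(\Delta\le t)-\Phi(tNH/\nu_0)|\le2C/\nu_0+1.18\,w/(NH)$.
\end{lemma}

For independent draws the hypotheses hold with $\nu_0=w=\sqrt{\neff}$ and $C=0.56$.

\begin{theorem}[Berry--Esseen]\label{thm:BE}
Under Assumption~\ref{as:iid},
\[
\sup_{x\in\RR}|\PP(\Delta\le x\sigma_N)-\Phi(x)|\le\frac{2.3}{\sqrt{\neff}}.
\]
\end{theorem}

\subsection{How accurate is the MCSE?}

\begin{theorem}[Accuracy of the MCSE]\label{thm:mcse}
Under Assumption~\ref{as:iid}, let $S_1,S_2\ge2$, $\delta\in(0,1)$ and $\epsilon:=\{\log(6/\delta)/\neff\}^{1/2}\le1/8$. Then $|\log(\sighat/\sigma_N)|\le8\epsilon$ with probability at least $1-\delta$. For all $z>0$ and $r\ge8\epsilon$, with $\phi=\Phi'$,
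\[
\big|\PP(|\Delta|\le z\sighat)-\{2\Phi(z)-1\}\big|\le\frac{4.6}{\sqrt{\neff}}+\delta+2z(e^r-1)\phi(ze^{-r}).
\]
\end{theorem}

If $\neff\ge350$, we may take $\delta=\neff^{-1/2}$ and $r=10\{\log(12\sqrt{\neff})/\neff\}^{1/2}$. This gives the coverage bound of M26, with $5.6$ in place of its $7.2$.

\subsection{Sharpness}

\begin{proposition}[The exponent is optimal]\label{prop:sharp}
For no $t>0$ can $\kappa_*(t)$ in Theorem~\ref{thm:conc} be replaced by a larger constant. For each $H\in(0,1/8]$ there is a pair $(p,g)$ with overlap $H$ such that, for independent samples of equal size, $\PP(\Zhat=\infty)\ge e^{-2NH}$.
\end{proposition}

The example is a one-sided variant of the two-point family of M26. It recovers the conclusion that order $1/H$ draws are needed in the worst case.

\section{Markov chain draws}\label{sec:mcmc}

\begin{assumption}[Reversible posterior sampler]\label{as:mcmc}
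The posterior draws form a stationary $p$-reversible Markov chain with kernel $P$. For some $\gs\in(0,1]$, $\|Py\|\le(1-\gs)\|y\|$ for all $y\in L^2(p)$ of mean zero. The proposal draws are independent of one another and of the chain.
\end{assumption}

This is the assumption of M26, expressed through its lower bound $\gs$ on the absolute spectral gap. Let $\sigma_P^2(y)=\lim_nn^{-1}\Var\sum_{j\le n}y(X_j)$ for a stationary chain $(X_j)$ with kernel $P$, and put
\[
\nu_P(y)^2=S_1\sigma_P^2(y)+S_2\Var_g(y),\qquad v_P=\nu_P(\pi_0)^2,\qquad\sigma_{N,P}=\sqrt{v_P}/(NH).
\]

\begin{lemma}[Sums along the chain]\label{lem:chain}
Under Assumption~\ref{as:mcmc}, let $y:\Theta\to[0,1]$ be measurable and let $T=\sum_k\{y(\theta_k)-\EE y(\theta_k)\}$. Then $\sup_x|\PP(T\le x\,\nu_P(y))-\Phi(x)|\le29.4/\{\gs\nu_P(y)\}$.
\end{lemma}

\begin{theorem}[Berry--Esseen under MCMC]\label{thm:mcmc}
Under Assumption~\ref{as:mcmc},
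\[
\sup_{x\in\RR}|\PP(\Delta\le x\sigma_{N,P})-\Phi(x)|\le\frac{62}{\gs\sqrt{v_P}}.
\]
\end{theorem}

Theorem 17 of M26 bounds this distance by $C_P/\sqrt{v_P}$ plus three positive terms, and its formula for $C_P$ gives $C_P\ge1.29\cdot3.05\cdot16/\gs>62/\gs$. So Theorem~\ref{thm:mcmc} implies it. For positive chains, where $\gs$ is the ordinary gap $\gamma$, M26 absorbs two of the extra terms into a constant of order $\gamma^{-3/2}$ and asks whether order $\gamma^{-1}$ is possible. Theorem~\ref{thm:mcmc} shows that it is. By Theorem 18(b) of M26, no smaller order can hold.

\section{Discussion}

The simplification comes from never computing the moments of the shifted score. For the tails, tilting $W_t$ by the same parameter $t$ makes two terms of a derivative cancel. For the normal approximation, the bracket leaves only the two fixed statistics $U$ and $J$. This matters most for Markov chains, where tracking the long-run variance of $W_t$ was the source of the order $\gamma^{-3/2}$. We have not revisited the remaining results of M26, such as its Markov chain tail bound, its analysis of proposal fitting and its diagnostics. The constants $2.3$, $8$ and $62$ are not optimized.

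\appendix

\section{Proofs for Sections~\ref{sec:setting} and~\ref{sec:iid}}

We use one external result, the classical Berry--Esseen theorem with the constant of \citet{shevtsova}. For independent centred $X_k$ with total variance $\nu^2>0$, it states that $\sup_x|\PP(\sum X_k\le x\nu)-\Phi(x)|\le0.56\sum\EE|X_k|^3/\nu^3$. If all $|X_k|\le1$, the right-hand side is at most $0.56/\nu$.

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
The right-hand side of \eqref{eq:pool} equals $NH$ for each of the functions $L(1-\pi_0)$, $(1-L)\pi_0$, $\pi_0(1-\pi_0)$ and $(L-\pi_0)^2$. By the first two, the summands of $U$ have mean $H/s_2$ in the proposal sample and $-H/s_1$ in the posterior sample, so $\EE U=0$. The third gives $\EE J=NH$. The fourth gives $\nu(\pi_0)^2=NH-S_1(H/s_1)^2-S_2(H/s_2)^2=\neff$. Finally, $x(1-x)$ is $1$-Lipschitz on $[0,1]$. Such a map cannot increase a variance, since $\Var X=\frac12\EE(X-X')^2$ for an independent copy $X'$.
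\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bracket}]
(a) The map $t\mapsto W_t$ is continuous and non-increasing, so $\{t:W_t>0\}=(-\infty,\Delta)$. It is strictly decreasing if $0<\pi_0<1$ at some draw. The three claims follow.

(b) We have $\pi_t-\pi_0=\pi_0(1-\pi_0)(e^t-1)/D_t$. For either sign of $t$, $1-e^{-t}\le(e^t-1)/D_t\le e^t-1$. Summing over the draws gives $U-(e^t-1)J\le W_t\le U-(1-e^{-t})J$, and (a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Use Lemma~\ref{lem:bracket}(a) and Markov's inequality, then $x\le e^{x-1}$ in each factor, and then \eqref{eq:pool}:
\[
\PP(\Delta\ge t)\le\EE e^{tW_t}=\prod_k\EE e^{t\{L_k-\pi_t(\theta_k)\}}\le\exp\big\{N\,\EE_m[D_te^{-t\pi_t}-1]\big\}.
\]
Since $\partial_t\log D_t=\pi_t$ and $\partial_t\pi_t=\pi_0(1-\pi_0)e^t/D_t^2$, for $t\ge0$ we have
\[
\partial_t\big(D_te^{-t\pi_t}\big)=-\pi_0(1-\pi_0)\,te^{-t\pi_t}\,\frac{e^t}{D_t}\le-\pi_0(1-\pi_0)\,te^{-t}.
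\]
Integrating from $0$ gives $\EE_m[D_te^{-t\pi_t}-1]\le-H\kappa_*(t)$. Exchanging the two samples preserves $H$ and turns $W_t$ into $-W_{-t}$. So the same bound holds for $\PP(\Delta\le-t)=\PP(-W_{-t}\ge0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Because $x^2\phi(x)\le2\phi(\sqrt2)<0.295$, integration gives
\begin{equation}\label{eq:recip}
|\Phi(x)-\Phi(y)|\le0.295\,|1/x-1/y|
\end{equation}
for $x,y$ of the same sign, infinite values included. Write $G(a)=\PP(U\le aJ)$, $\Psi(a)=\Phi(aNH/\nu_0)$, $a_0=\nu_0/(2w)$ and $\epsilon=0.295\,w/(NH)$. We apply \eqref{eq:recip} three times.

If $|a|\le a_0$, then $\nu_a\ge\nu_0/2$ and $|\Phi(aNH/\nu_a)-\Psi(a)|\le\epsilon$. Hence $|G-\Psi|\le2C/\nu_0+\epsilon$ on $[-a_0,a_0]$.

Both $G$ and $\Psi$ are non-decreasing with values in $[0,1]$. Outside $[-a_0,a_0]$ the bound therefore grows by at most $\Psi(-a_0)=1-\Psi(a_0)\le2\epsilon$. Hence $|G-\Psi|\le2C/\nu_0+3\epsilon$ on $\RR$.

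By Lemma~\ref{lem:bracket}(b), $G(1-e^{-t})\le\PP(\Delta\le t)\le G(e^t-1)$. The two arguments enclose $t$. For $t\ne0$ they have the same sign and their reciprocals differ by exactly $1$. As $\nu_0\le w$, the value of $\Psi$ at either is within $\epsilon$ of $\Psi(t)$. The total error is at most $2C/\nu_0+4\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BE}]
For $|a|\le1$ the function $y_a=1-\pi_0-a\pi_0(1-\pi_0)$ takes values in $[0,1]$, and
\begin{equation}\label{eq:ya}
U-aJ=\sum_ky_a(\theta_k)-S_1,\qquad\EE(U-aJ)=-aNH.
\end{equation}
Put $\nu_a=\nu(y_a)$. By Lemma~\ref{lem:mom} and the triangle inequality, $\nu_0=\sqrt{\neff}$ and $|\nu_a-\nu_0|\le|a|\sqrt{\neff}$. By the classical theorem, Lemma~\ref{lem:transfer} applies with $w=\sqrt{\neff}$ and $C=0.56$. Since $NH\ge\neff$, its bound is at most $(1.12+1.18)/\sqrt{\neff}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mcse}]
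We use a square-root form of Chernoff's bound \citep[cf.][]{okamoto}. Let $X$ be a sum of independent $[0,1]$-valued variables with $\EE X=\mu$, or an average of such sums, each of mean $\mu$. Convexity gives $\EE y^X\le e^{\mu(y-1)}$ for $y>0$. Markov's inequality at $y=1\pm\xi$, together with $y-1-y^2\log y\le-(y-1)^2$, yields
\begin{equation}\label{eq:sqrt}
\PP\big(|\sqrt{X/\mu}-1|\ge\xi\big)\le2e^{-\mu\xi^2},\qquad0<\xi<1.
\end{equation}
This applies to $M_0$, with $\mu=NH$. It also applies to $\frac23V_0$, with $\mu=\frac23\neff$, by the pairing device of \citet{hoeffding}. Indeed, $S$ times the sample variance of $x_1,\dots,x_S$ is the average over all orderings of
\[
\frac{S}{2\lfloor S/2\rfloor}\sum_{l\le S/2}(x_{2l}-x_{2l-1})^2,
\]
and the prefactor is at most $3/2$. By \eqref{eq:sqrt} and Theorem~\ref{thm:conc}, each of
\[
|\Delta|\le2\epsilon,\qquad|\sqrt{M_0/(NH)}-1|\le\epsilon,\qquad|\sqrt{V_0/\neff}-1|\le\tfrac54\epsilon
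\]
fails with probability at most $2e^{-\neff\epsilon^2}=\delta/3$. Suppose all three hold.

The map $\pi_0\mapsto\pi_t$ fixes $0$ and has derivative $e^t/D_t^2\in[e^{-|t|},e^{|t|}]$. It therefore multiplies values and pairwise differences by factors in that interval, and so $M_t/M_0$ and $\sqrt{V_t/V_0}$ lie in it too. Since $|\log y|\le1.2|y-1|$ for $|y-1|\le1/6$,
\[
\Big|\log\frac{\sighat}{\sigma_N}\Big|=\Big|\log\sqrt{\frac{V_\Delta}{\neff}}-\log\frac{M_\Delta}{NH}\Big|\le2|\Delta|+1.2\big(\tfrac54+2\big)\epsilon\le8\epsilon.
\]
Consequently the coverage lies between $\PP(|\Delta|\le ze^{-r}\sigma_N)-\delta$ and $\PP(|\Delta|\le ze^r\sigma_N)+\delta$. Apply Theorem~\ref{thm:BE}, which also holds for left limits, and $|\Phi(ze^{\pm r})-\Phi(z)|\le z(e^r-1)\phi(ze^{-r})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $\Theta=\{0,1\}$, $p(1)=\varepsilon\le1/3$, $g(1)=1$ and $S_1=S_2=S$. Then $H=\varepsilon/(2+2\varepsilon)$ ranges over $(0,1/8]$. Solving $W_t=0$ gives $\Delta=\log(S\varepsilon/K)$, where $K\sim\mathrm{Bin}(S,\varepsilon)$ counts the posterior draws at $1$. Hence $\PP(\Delta=\infty)=(1-\varepsilon)^S\ge e^{-S\varepsilon/(1-\varepsilon)}\ge e^{-2NH}$.

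Next let $\lambda=je^t$ for an integer $j\ge1$, put $\varepsilon=\lambda/S$ and let $S\to\infty$. Then $NH\to\lambda$ and $\PP(\Delta\ge t)\ge\PP(K=j)\to e^{-\lambda}\lambda^j/j!$. By Stirling's formula, this limit is $\exp\{-\lambda\kappa_*(t)+o(\lambda)\}$ as $j\to\infty$.
\end{proof}

\section{Proofs for Section~\ref{sec:mcmc}}

Here $\|\cdot\|$ is the norm of complex $L^2(p)$. The external input is Esseen's smoothing inequality \citep[XVI.3, Lemma~2]{feller}: if $T$ is centred with characteristic function $\varphi$, then for all $\nu,K>0$,
\begin{equation}\label{eq:esseen}
\sup_x|\PP(T\le x\nu)-\Phi(x)|\le\frac1\pi\int_{-K}^K\big|\varphi(u)-e^{-\nu^2u^2/2}\big|\frac{\dd u}{|u|}+\frac{24}{\pi\sqrt{2\pi}\,\nu K}.
\end{equation}
For $y:\Theta\to[0,1]$ put $\eta=y-\EE_py$ and $h=\sum_{k\ge0}P^k\eta$. Then $|\eta|\le1$, $h-Ph=\eta$ and $\|h\|\le\|\eta\|/\gs\le1/(2\gs)$. Summing the autocovariances gives
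\begin{equation}\label{eq:poisson}
\sigma_P^2(y)=\EE_p[\eta(h+Ph)]=\|h\|^2-\|Ph\|^2,\qquad\text{and so}\qquad\sigma_P^2(y)\le2\Var_p(y)/\gs .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Fix a real $u$ with $x:=|u|/\gs\le1/8$, and put $\tau=\sigma_P^2(y)u^2/2$. The first three steps show that $\varphi_n:=\EE\exp\{iu\sum_{j\le n}\eta(X_j)\}$ satisfies
\begin{equation}\label{eq:chf}
\varphi_n=e^{-n\tau+R_n},\qquad|R_n|\le4xn\tau+x^2.
\end{equation}
Let $b=|u|\,\|h\|\le x/2$ and $B=(\|h\|+\|Ph\|)/2$. Then $\|\eta\|/2\le B\le\|h\|$. By \eqref{eq:poisson}, $\tau\le x^2/8$ and $\sigma_P^2(y)\ge2\gs B\|h\|$. The latter gives $u^2Bb\le x\tau$.

\emph{An approximate eigenfunction.} Put $h_s=h-s\eta=(1-s)h+sPh$. Differentiating $e^{isu\eta}(1+iuh_s)$ in $s$ shows that
\[
q:=e^{iu\eta}(1+iuPh)-(1+iuh)=-u^2\int_0^1\eta\,h_s\,e^{isu\eta}\dd s.
\]
By \eqref{eq:poisson}, $u^2\int_0^1\EE_p[\eta h_s]\dd s=\tau$. Using $|e^{isu\eta}-1|\le s|u|$ and $\|h_s\|\le(1-s)\|h\|+s\|Ph\|\le\|h\|$, we get
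\begin{equation}\label{eq:q}
\|q\|\le u^2B\le|u|b,\qquad b\|q\|\le x\tau,\qquad|\EE_pq+\tau|\le\tfrac12|u|^3\|\eta\|\,\|h\|\le x\tau.
\end{equation}

\emph{The iterates stay close to it.} Let $F_0=1$ and $F_{k+1}=e^{iu\eta}PF_k$, so that $\varphi_k=\EE_pF_k$ by the Markov property. We claim that $\varphi_k\ne0$ and
\[
F_k=\varphi_k(1+iuh+d_k)\qquad\text{with }\EE_pd_k=0\text{ and }\|d_k\|\le b.
\]
For $k=0$ take $d_0=-iuh$. Given the claim for $k$, we have $F_{k+1}=\varphi_k(1+iuh+\rho)$ with $\rho=q+e^{iu\eta}Pd_k$. Here
\[
\|\rho\|\le(|u|+1-\gs)b,\qquad|\EE_p\rho|=\big|\EE_p[q+(e^{iu\eta}-1)Pd_k]\big|\le2|u|b\le|u|.
\]
Thus $\varphi_{k+1}=\varphi_k(1+\EE_p\rho)\ne0$ and $(1+\EE_p\rho)d_{k+1}=\rho-\EE_p\rho-iuh\,\EE_p\rho$. It follows that $\|d_{k+1}\|\le b(1-\gs+2|u|)/(1-|u|)\le b$, which proves the claim.

\emph{A scalar recursion.} Let $\psi_k=\EE_p[(1+iuPh)F_k]$, so that $\psi_0=1$. By the definition of $q$ and reversibility,
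\[
\psi_{k+1}=\EE_p[(1+iuh+q)PF_k]=\psi_k+\EE_p[q\,PF_k].
\]
The claim gives $\|F_k/\varphi_k-1\|\le2b$. With $\EE_pPh=0$ and \eqref{eq:q}, this yields
\[
|\psi_k/\varphi_k-1|\le2b^2\le x^2/2,\qquad\big|\EE_p[q\,PF_k]/\varphi_k+\tau\big|\le3x\tau.
\]
Therefore $\psi_{k+1}=(1+z_k)\psi_k$, where $|z_k+\tau|\le(3x+x^2/2)\tau/(1-x^2/2)\le3.1x\tau$. In particular $|z_k|\le2\tau\le1/2$, so $|\log(1+z_k)-z_k|\le4\tau^2\le x\tau/16$. Hence $|\log(1+z_k)+\tau|\le4x\tau$. Summing over $k<n$ and using $|\log(\psi_n/\varphi_n)|\le x^2$ proves \eqref{eq:chf}.

\emph{Smoothing.} The proposal draws form a $g$-reversible chain with gap $1\ge\gs$, so \eqref{eq:chf} applies to them as well. With $\nu=\nu_P(y)$, multiplying the two characteristic functions gives $\EE e^{iuT}=e^{-\nu^2u^2/2+R}$, where
\[
|R|\le x(2\nu^2u^2+\tfrac14)\le\tfrac14\nu^2u^2+\tfrac1{32}.
\]
Insert $|e^R-1|\le|R|e^{|R|}$ into \eqref{eq:esseen} with $K=\gs/8$. The Kolmogorov distance is at most
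\[
\frac{e^{1/32}}{\pi\gs}\int_\RR\big(2\nu^2u^2+\tfrac14\big)e^{-\nu^2u^2/4}\dd u+\frac{24.4}{\gs\nu}
=\Big(\frac{8.5\,e^{1/32}}{\sqrt\pi}+24.4\Big)\frac1{\gs\nu}\le\frac{29.4}{\gs\nu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mcmc}]
By stationarity, \eqref{eq:ya} still holds. Put $\nu_a=\nu_P(y_a)$ and $w=(2\neff/\gs)^{1/2}$. The functional $\nu_P$ is a seminorm, and $\nu_P^2\le2\nu^2/\gs$ by \eqref{eq:poisson}. Lemma~\ref{lem:mom} therefore gives $\nu_0=\sqrt{v_P}\le w$ and $|\nu_a-\nu_0|\le w|a|$. By Lemma~\ref{lem:chain}, Lemma~\ref{lem:transfer} applies with $C=29.4/\gs$. Finally,
\[
\frac{w}{NH}\le\frac{w}{\neff}=\frac{2}{\gs w}\le\frac{2}{\gs\sqrt{v_P}},
\]
so the distance is at most $(58.8+2.36)/(\gs\sqrt{v_P})\le62/(\gs\sqrt{v_P})$.
\end{proof}

\end{document}
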